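# On the Limits of Hierarchical Compression for Power Law Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franz bounded the algorithmic information between the leaves of a branching compression hierarchy by a power law, and suggested that power law data may in turn be compressible by hierarchies. We determine how far this holds in the worst case when the *width*, the complexity of a single node, is limited. Our data are $N\le n$ blocks of $n$ bits with prescribed pairwise information, at most $\Delta\le n/4$ bits in total per block. We construct strings on which the best tree-shaped hierarchy saves the weight of the heaviest subgraph of bounded treewidth. The upper and lower bounds agree up to $O(N^3\log n)$ bits and a factor $1-3\Delta/n$ in the width. For every rational power law exponent, a plain sliding window is optimal on these strings to the same accuracy. For exponents above two and small amplitude, other strings with the same complexity on every set of blocks are compressed optimally at the width of one block. The lower bound extends to probabilistic context-free grammars with a bounded number of rules.

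**Keywords:** Hierarchical compression · Algorithmic complexity · Power laws · Common information · Treewidth

## 1 Introduction

Correlations in text, images and physical signals often fall off as a power of distance. One explanation is that the data are generated by a tree, in which information fades exponentially with height while distance grows exponentially. Lin and Tegmark [1] developed this explanation for probabilistic grammars. Franz [2] carried it over to individual strings. Under uniformity and independence assumptions, he showed that two leaves of a branching compression hierarchy (BCH) with common ancestor $q_h$ obey

$$I(x_i:x_j)\le K(q_h)\,|i-j|^{-\nu}+O(1).\tag{1.1}$$

He took the abundance of power laws as evidence that natural data can be compressed hierarchically, one small piece at a time.

How much compression can such evidence promise? Every string has an optimal hierarchy if the root may hold all of its information. We therefore limit the complexity of a single node, which we call the *width*. The width bounds the prefactor in (1.1), and it measures how large the pieces are.

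We prescribe the information $c_{ij}$ between each two of $N$ blocks of $n$ bits, with at most $\Delta\le n/4$ bits in total per block. Let $\tau_M$ be the largest weight of a subgraph of treewidth at most $M$. Storing $M+1$ blocks per node saves $\tau_M$ bits. This is the classical method of Chow and Liu [3] and its extension by Karger and Srebro [4]. A general hierarchy has much more freedom, since its nodes may hold fragments, hashes or any other hidden strings. Our main theorem gives data for which this freedom is useless: no hierarchy of width up to about $(M+2)(n-3\Delta)$ saves more than $\tau_M+O(N^3\log n)$ bits. For power law weights, $\tau_M$ is the saving obtained by coding each block from the preceding $M$.

The closest earlier work is of two kinds. The first shows that the mutual information of a *pair* need not be extractable as a separate object. It begins with Gács and Körner [5] and includes the worst-case pairs of strings of Muchnik and of Chernov et al. [6,7]. Matveev and Romashchenko [8] recently obtained near-extremal pairs of random variables from expanders. Those results concern one auxiliary object, whereas we must control a whole tree of them and add up the losses over all pairs of blocks.

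The second kind uses random relations to prove treewidth lower bounds for factorised representations. Such bounds are due to Berkholz and Vinall-Smeeth [9] and were sharpened by Schoell and Vinall-Smeeth [10]. They concern the size needed to represent a set of tuples *exactly*. We also use random relations, but determine how many bits are lost at smaller widths. To our knowledge this trade-off is new.

Mutual information across a cut gives a known lower bound on the state size of a sequence model [11]. Section 4 shows that no argument using only the complexities of sets of blocks can yield our bound. All proofs are in the Appendix.

## 2 Preliminaries

We write $l(a)$ for length, $\epsilon$ for the empty string, $K$ for prefix complexity, and $I(a:b)=K(b)-K(b|a)$. Programs are self-delimiting, and $f(p)$ is the output of program $f$ on input $p$. Logarithms are binary.

Throughout, $n$ is sufficiently large, $2\le N\le n$, and

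$$\lambda=N\log n.$$

A *block* is an element of $\mathcal B=\{0,1\}^n$. For $x=x_1\cdots x_N\in\mathcal B^N$ and $S\subseteq[N]$, the tuple of blocks indexed by $S$ is $x_S$. Specifying $S$ costs $O(N)$ bits.

We use the following standard facts [12].

- For every $z$, $\sum_a2^{-K(a|z)}\le1$.
- Members of a set of size at most $2^k$ that is enumerable from $z$ have complexity at most $k+O(\log k)$ given $z$.
- If $a,b$ have complexity polynomial in $n$, then $K(a,b|z)=K(a|z)+K(b|a,z)+O(\log n)$. In particular, conditional information is symmetric to this accuracy.

The *weights* are nonnegative integers $c_{ij}=c_{ji}$, $i\ne j$. Put $c(t,S)=\sum_{j\in S}c_{tj}$ for $t\notin S$. Let $c(S)$ be the total weight of the pairs inside $S$, and $c(H)$ the total weight of the edges of a graph $H$. We always assume that, for an integer $\Delta$,

$$c(t,[N]\setminus\{t\})\le\Delta\le n/4\qquad\text{for all }t.\tag{2.1}$$

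Call a graph on $[N]$ *$M$-chordal* if its vertices can be ordered so that the later neighbours of each vertex form a clique with at most $M$ members. The graphs of treewidth at most $M$ are exactly the subgraphs of these. Thus $\tau_M$ is the maximum of $c(H)$ over $M$-chordal graphs.

Every program may read a background string $\beta$ that lists $n,N,\Delta$, the weights, and possibly other data. All complexities are conditional on $\beta$, and constants do not depend on it. For a power law with a fixed rational exponent, $\beta$ can be described in $O(\log n)$ bits. The results of Sect. 4 therefore hold for unconditional complexity too.

## 3 Treewidth Limits Hierarchical Compression

The idea is to make each pair of blocks satisfy a random relation of density $2^{-c_{ij}}$. A node can exploit such a relation only if it knows nearly all of both blocks. The nodes that know a given block must essentially form a subtree, since otherwise the hierarchy pays for part of the block twice. These subtrees then behave like a tree decomposition.

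**Definition 1 (Hierarchy, size and width).** *A hierarchy for $x\in\mathcal B^N$ is a rooted tree with at most $2N$ nodes, whose leaves are labelled $1,\dots,N$ in any order. Each node $v$ has a program $f_v$, a parameter $p_v$, and an output $q_v=f_v(p_v)$ of length at most $n^3$. The root has parameter $\epsilon$, and every other parameter is a substring of the parent's output. Leaf $i$ outputs $x_i$. Put $b_v=\langle p_v,q_v\rangle$. The **size** is $\sum_v l(f_v)$, and the **width** is $\max_vK(b_v)$.*

The bound on the number of nodes is automatic when every inner node branches. The tree and all its labels may depend on $x$, and running time is unrestricted.

A BCH in the sense of [2] has two further requirements: the tree is perfect, and the programs are shortest features. In that case $K(p_v|q_v)=O(\log n)$ by [13, Theorem 3.4], so the width is $\max_vK(q_v)+O(\log n)$. Our lower bound thus covers BCHs with branching factors at least two and strings of length at most $n^3$. Our upper bounds use the freedom to choose arbitrary programs.

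**An Example.** Take three blocks with all weights equal to $c\ll n$. Suppose each two blocks share a literal string of $c$ bits, as the sides of the triangle in [2] share corners. A root holding these three strings saves $3c$ bits at width about $n$. The strings constructed below have the same complexities. Yet their best saving is $0$ below width about $2n$, is $2c$ from there to about $3n$, and reaches $3c$ only then.

Consider relations $G_{ij}\subseteq\mathcal B\times\mathcal B$ for $i<j$, with $G_{ji}$ the transpose of $G_{ij}$. For $t\notin S$ and $y\in\mathcal B$, put

$$\Gamma_{t,S}(y)=\{a\in\mathcal B^S:(y,a_j)\in G_{tj}\text{ for all }j\in S\}.$$

Given $t$ and $S$, call $F\subseteq\mathcal B^S$ *$u$-thin* if, for every $T\subseteq S$, at most $2^{u+c(t,S\setminus T)}$ members of $F$ have any given restriction to $T$.

**Lemma 1 (Relations without exploitable structure).** *Let $L=24n^2(2n)^N$ and $m=12Nn^22^\Delta$. There are relations such that, for all $t$ and all nonempty $S\not\ni t$:*

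1. *For each $a\in\mathcal B^S$, the number of $y$ with $a\in\Gamma_{t,S}(y)$ is within a factor two of $2^{n-c(t,S)}$.*
2. *For each integer $u\ge0$ and each $u$-thin $F$, fewer than $m$ blocks $y$ satisfy $|F\cap\Gamma_{t,S}(y)|\ge2^uL$.*

These conditions are decidable, since the second is vacuous for $u>nN$. Fix the lexicographically first family satisfying them. It is computable from $n,N,\Delta$ and the weights. Let $\mathcal X$ be the set of $x\in\mathcal B^N$ that satisfy all the relations. Call $x\in\mathcal X$ *typical* if $K(x)\ge\log|\mathcal X|-\lambda$. All but a fraction $2^{-\lambda}$ of $\mathcal X$ are typical.

**Lemma 2 (Complexity profile).** *Every typical $x$ satisfies*

$$K(x_S)=n|S|-c(S)+O(\lambda)\qquad\text{for all }S\subseteq[N].\tag{3.1}$$

*In particular, $I(x_i:x_j)=c_{ij}+O(\lambda)$.*

Next we bound how much of the information between $x_t$ and $x_S$ an arbitrary string $z$ can account for. Define

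$$g_t(z,S)=\max_{T\subseteq S}\,\bigl[c(t,T)-K(x_T|z)\bigr],\tag{3.2}$$

where the empty set contributes $0$. A set $T$ contributes a positive amount only if $z$ determines $x_T$ to within $\Delta$ bits.

**Lemma 3 (Partial knowledge does not help).** *There is a constant $C_1$ such that, for $x\in\mathcal X$, $t\notin S$, and every string $z$ with $K(x_t|z)\ge\Delta+C_1\lambda$,*

$$K(x_t|z)-K(x_t|x_S,z)\ge c(t,S)-g_t(z,S)-O(\lambda).\tag{3.3}$$

*Under the same assumptions, every string $b$ satisfies*

$$K(x_t|z)-K(x_t|b)\ge g_t(b,S)-g_t(z,S)-K(z|b)-O(\lambda).\tag{3.4}$$

For $|S|=1$, inequality (3.3) is a non-extractability statement of the kind known for pairs [6–8]. The form (3.4) is useful because it telescopes along a tree.

For a hierarchy and a set $E\subseteq[N]$, define

$$\Phi(E)=\sum_v\bigl[K(b_v|x_E)-K(p_v|x_E)\bigr].\tag{3.5}$$

This is the cost of the hierarchy when the blocks in $E$ are free. For a sufficiently large constant $C$, put

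$$W_M=(M+2)(n-3\Delta)-CN\lambda.$$

**Lemma 4 (Eliminating the blocks).** *Let $x$ be typical and $0\le M\le N-1$. Every hierarchy for $x$ of width at most $W_M$ satisfies*

$$\Phi(\emptyset)-\Phi([N])\ge Nn-\tau_M-O(N^2\lambda).$$

*For $M=N-1$, no bound on the width is needed.*

This leads to the main result.

**Theorem 1 (Trade-off between width and size).** *Assume (2.1), and let $0\le M\le N-1$.*

1. *If $x$ is typical, every hierarchy for $x$ of width at most $W_M$ has size at least $Nn-\tau_M-O(N^3\log n)$.*
2. *Every string with profile (3.1) has a hierarchy of width at most $(M+1)n+O(\log n)$ and size at most $Nn-\tau_M+O(N^2\log n)$. Its parameters and outputs are concatenations of data blocks.*
3. *If $x$ is typical, any hierarchy for $x$ of width $W$ can be replaced by one from part 2, for a suitable $M$, of width at most $W/(1-3\Delta/n)+O(N\lambda)$. The size increases by at most $O(N^3\log n)$.*

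For every width between $(M+1)n+O(\log n)$ and $W_M$, the optimal saving is therefore $\tau_M$, up to the stated error. This interval is nonempty when $3(M+2)\Delta\le n-O(N\lambda)$. Part 3 applies at all widths.

## 4 A Sliding Window Can Be Optimal for a Power Law

Fix a rational $\nu>0$. Choose a positive integer amplitude $A$ with $2A\sum_{d<N}d^{-\nu}\le\Delta$, and set

$$c_{ij}=\lfloor A|i-j|^{-\nu}\rfloor,\qquad \rho_M=A\sum_{d=M+1}^{N-1}(N-d)\,d^{-\nu}.\tag{4.1}$$

The *sliding window of order $M$* is a chain of nodes. Each receives the preceding $M$ blocks, computes the next block, and passes it to a leaf.

**Theorem 2 (Optimality of the sliding window).** *Let $x$ be typical for the weights (4.1), and let $0\le M\le N-1$. Then*

$$I(x_i:x_j)=A|i-j|^{-\nu}+O(N\log n)\qquad(i\ne j).$$

*Every hierarchy for $x$ of width at most $W_M$ has size at least*

$$K(x)+\rho_M-O(N^3\log n).$$

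*The sliding window of order $M$ has width at most $(M+1)n+O(\log n)$ and size at most $K(x)+\rho_M+O(N^2\log n)$. If $M\ge1$ and $N$ is a power of two, a perfect binary tree meets the same size bound at width $4Mn+O(\log n)$.*

The errors are negligible when the blocks are long. For example, let $\Delta$ be a fixed fraction of $n$, let $A$ be within a constant factor of its largest allowed value, and let $N\le n^{1/(\nu+5)}$. Then $N^3\log n=o(AN^{-\nu})$, so the error is smaller than even the weakest pairwise information. In this regime, for $1\ll M\ll N$:

- If $\nu>1$, the loss per block is $\rho_M/N\sim AM^{1-\nu}/(\nu-1)$.
- If $\nu<1$, the fraction of the available compression that is achieved is $\tau_M/\tau_{N-1}\sim(2-\nu)(M/N)^{1-\nu}$. Hierarchies of width $o(Nn)$ achieve a vanishing fraction.

The case $M=0$ bears on [2, Sect. 4], where a feature is found by examining two neighbouring leaves. In terms of width, two leaves are essentially necessary: at width $W_0\approx2(n-3\Delta)$, the saving is only $O(N^3\log n)$.

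This obstruction cannot be detected from the complexities of the blocks.

**Theorem 3 (An easy string with the same profile).** *Let $N$ be a power of two. For the weights (4.1), some string $\tilde x$ with profile (3.1) has a hierarchy on a perfect binary tree with size at most $K(\tilde x)+O(\lambda)$ and width at most*

$$\max\Bigl\{n,\;3A\sum_{d<N}d^{1-\nu}\Bigr\}+O(\log n).$$

Take $\nu>2$, $\Delta=\lfloor n/12\rfloor$, and $A$ a sufficiently small fixed fraction of $n$, in the regime above. Then $x$ and $\tilde x$ have the same complexity on every set of blocks, up to $O(\lambda)$. The string $\tilde x$ is compressed optimally at width $n+O(\log n)$. At that width $x$ is essentially incompressible, and to bring its size within $O(N^3\log n)$ of $K(x)$ requires width $(3/4-o(1))Nn$.

## 5 A Matching Bound for Probabilistic Grammars

A probabilistic model can assign a string far more probability than it assigns any one derivation. A bound on single descriptions therefore does not automatically apply to it. However, the term $\Phi([N])$ in Lemma 4 already subtracts the information that a derivation contains beyond the data. This is the refund used in bits-back coding [14].

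Consider probabilistic context-free grammars with terminal alphabet $\mathcal B$ and rules of the forms $X\to YZ$ and $X\to a$. Let $Q(x)$ be the total probability of all derivations of $x$. Let $P$ be uniform on $\mathcal X$, and write $D(P\|Q)=\sum_xP(x)\log(P(x)/Q(x))$.

**Theorem 4 (Grammars do not beat Markov chains on this source).** *For the weights (4.1), the Shannon mutual information between blocks $i\ne j$ under $P$ is $A|i-j|^{-\nu}+O(N)$. There is a constant $C'$ such that, for $0\le M\le N-1$, every grammar with at most $2^{(M+2)(n-3\Delta)-C'N\lambda}$ rules satisfies*

$$D(P\|Q)\ge\rho_M-O(N^3\log n).$$

*A position-dependent Markov chain of order $M$, which is a grammar with at most $2N\,2^{(M+1)n}$ rules, achieves $D(P\|Q)\le\rho_M+2N$.*

## 6 Discussion

For data with profile (3.1), Theorem 1 determines the compression that a hierarchy of limited width can guarantee, to the stated accuracy. For a power law, this guarantee is already met by a sliding window. Hierarchies can do much better on other strings with the same profile. An argument that they are superior on natural data must therefore use more than measurements of information between blocks. It could, for example, assume that shared information can be extracted as separate strings.

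Our examples are worst cases. Their relations are found by exhaustive search, and their blocks are long compared with their number. We do not claim that natural data resemble them. We also leave open the exact size between widths $W_M$ and $(M+2)n$, and the case of networks whose nodes have several parents. The proof of Lemma 4 depends on the uniqueness of paths in a tree.

## A Proofs

*Proof (Lemma 1).* Put each pair into $G_{ij}$ independently with probability $2^{-c_{ij}}$. We use two Chernoff bounds [15, Chap. 4] for a sum $X$ of independent indicators with mean $\mu$. The probability that $X\notin[\mu/2,2\mu]$ is at most $2e^{-\mu/8}$, and $\Pr(X\ge r)\le2^{-r}$ for $r\ge6\mu$.

Each count in property 1 has mean at least $2^{3n/4}$, and there are at most $N2^{(n+1)N}$ counts. So property 1 holds with probability $1-o(1)$.

For property 2, fix $t,S$, abbreviate $\Gamma=\Gamma_{t,S}$, and put $\Lambda=6n^2$. Call $F'\subseteq\mathcal B^S$ *sparse* if, for each $T\subseteq S$, at most $\Lambda2^{c(t,S\setminus T)}$ members have any given restriction to $T$. Fix a sparse $F'$ and a block $y$, and let $X=|F'\cap\Gamma(y)|$. We bound its moments in the manner used for subgraph counts [16].

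Condition on $a^1,\dots,a^i\in\Gamma(y)$. For $a\in F'$, let $T$ be the set of coordinates $j$ with $a_j\in\{a^1_j,\dots,a^i_j\}$. The conditional probability that $a\in\Gamma(y)$ is $2^{-c(t,S\setminus T)}$. At most $i^{|T|}\Lambda2^{c(t,S\setminus T)}$ members of $F'$ give this $T$, where $0^0=1$. The conditional mean of $X$ is therefore at most $\Lambda(1+i)^N$. Induction gives

$$\mathbb E X^k\le(\Lambda k^N)^k.$$

With $k=2n$, Markov's inequality yields $\Pr(X\ge L/2)\le2^{-2n}$.

These events are independent for different $y$. The probability that $m$ of them occur is at most $2^{nm}2^{-2nm}=2^{-nm}$. A sparse set has at most $\Lambda2^\Delta$ members, so there are at most $2^{nN\Lambda2^\Delta}=2^{nm/2}$ sparse sets. A union bound over $t,S,F'$ shows that, with probability $1-o(1)$,

$$\#\{y:|F'\cap\Gamma(y)|\ge L/2\}<m\qquad\text{for all }t,S\text{ and sparse }F'.\tag{A.1}$$

Fix relations satisfying property 1 and (A.1). Given a $u$-thin $F$, form $F'$ by keeping each member independently with probability $2^{-u}$. There are at most $2^{(n+1)N}$ conditions for sparseness, and each fails with probability at most $2^{-\Lambda}$. Each $y$ with $|F\cap\Gamma(y)|\ge2^uL$ has $|F'\cap\Gamma(y)|\ge L/2$, except with probability $2e^{-L/8}$. Hence some sparse $F'$ has $|F'\cap\Gamma(y)|\ge L/2$ for all these $y$ at once. By (A.1), there are fewer than $m$ of them. □

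*Proof (Lemma 2).* Choose blocks one at a time and apply property 1. The number of tuples on $S$ satisfying the relations inside $S$ is within a factor $2^N$ of $2^{n|S|-c(S)}$. For each such tuple, the number of extensions to a member of $\mathcal X$ is within a factor $2^N$ of $2^{n(N-|S|)-c([N])+c(S)}$. These sets are computable, so

$$K(x_S)\le n|S|-c(S)+O(\lambda),$$
$$K(x|x_S)\le n(N-|S|)-c([N])+c(S)+O(\lambda).$$

By typicality, the left sides sum to at least $Nn-c([N])-O(\lambda)$. Both bounds are therefore equalities up to $O(\lambda)$. □

*Proof (Lemma 3).* Inequality (3.3) is trivial for empty $S$. Otherwise put $k=K(x_S|z)$ and

$$\varphi=c(t,S)-g_t(z,S)=\min_{T\subseteq S}\bigl[K(x_T|z)+c(t,S\setminus T)\bigr],$$

reading $K(x_\emptyset|z)$ as $0$. Then $0\le\varphi\le k$. For every $T\subseteq S$, the chain rule gives

$$K(x_S|x_T,z)\le k-K(x_T|z)+O(\lambda)\le k-\varphi+c(t,S\setminus T)+O(\lambda).$$

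Thus, for a nonnegative integer $u=k-\varphi+O(\lambda)$, the tuple $x_S$ belongs to

$$F=\{a\in\mathcal B^S:K(a|a_T,z)<u+c(t,S\setminus T)\text{ for all }T\subseteq S\}.$$

Counting programs shows that $F$ is $u$-thin. It is enumerable from $z,t,S,u$. So is the set of $y$ with $|F\cap\Gamma_{t,S}(y)|\ge2^uL$. By property 2, every such $y$ has

$$K(y|z)\le\log m+O(\lambda)=\Delta+O(\lambda).$$

For large $C_1$, this excludes $y=x_t$. We can therefore describe $x_S$ by its position in an enumeration of $F\cap\Gamma_{t,S}(x_t)$, obtaining

$$K(x_S|x_t,z)\le u+\log L+O(\lambda)=k-\varphi+O(\lambda).$$

Symmetry of information proves (3.3).

For (3.4), let $T\subseteq S$ attain the maximum in $g_t(b,S)$. We have

$$K(x_t|b)\le K(z|b)+K(x_T|b)+K(x_t|x_T,z)+O(1).$$

Applying (3.3) to $T$ gives

$$K(x_t|z)-K(x_t|b)\ge c(t,T)-K(x_T|b)-g_t(z,T)-K(z|b)-O(\lambda).$$

The first two terms on the right equal $g_t(b,S)$, and $g_t(z,T)\le g_t(z,S)$. □

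*Proof (Lemma 4).* Start with $E=\emptyset$ and add indices to $E$ one at a time. Regard $p_v$ as the label of the edge from $v$ to its parent. An edge label has complexity $O(\log n)$ given $b_w$, for either endpoint $w$ of the edge.

**The effect of one elimination.** Suppose $t\notin E$ is added, and write $\kappa(z)=K(x_t|z,x_E)$. Symmetry of information gives

$$\Phi(E)-\Phi(E\cup\{t\})=\sum_v[\kappa(p_v)-\kappa(b_v)]+O(N\lambda).$$

For each node $v$ other than leaf $t$, let $s_v$ be the label of the first edge on the path from $v$ to leaf $t$. Every edge is used exactly once in this way. Put

$$\delta_v=\kappa(s_v)-\kappa(b_v)\ge-O(\lambda),\qquad D_t=\sum_{v\ne t}\delta_v.$$

At leaf $t$ we have $\kappa(b_t)=O(1)$. The root parameter contributes $\kappa(\epsilon)=n-c(t,E)+O(\lambda)$, by (3.1). Regrouping the sum gives

$$\Phi(E)-\Phi(E\cup\{t\})=n-c(t,E)+D_t+O(N\lambda).\tag{A.2}$$

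**The choice of $t$.** Let $\theta=\Delta+C_2\lambda$, where $C_2$ is a constant sufficiently larger than $C_1$. Say that $v$ *knows* $j$ at stage $E$ if $K(x_j|b_v,x_E)\le\theta$. Leaf $j$ always knows $j$.

For $j\notin E$, let $Z_j$ be the union of the paths from leaf $j$ to all nodes that know $j$ at this or an earlier stage. The sets $Z_j$ are connected and only grow. A node that once knew $j$ still satisfies $K(x_j|b_v,x_E)\le\theta+O(\lambda)$. There are two cases.

**Case 1: some $t\notin E$ and $v\in Z_t$ satisfy $K(x_t|b_v,x_E)>\theta+\Delta$.** Eliminate this $t$. There is a path $v=v_0,\dots,v_r$ leading away from leaf $t$, with $\kappa(b_{v_r})\le\theta+O(\lambda)$. Since $s_{v_i}$ labels the edge $v_{i-1}v_i$,

$$\delta_{v_i}\ge\kappa(b_{v_{i-1}})-\kappa(b_{v_i})-O(\lambda).$$

Sum along the path and use $\delta_w\ge-O(\lambda)$ elsewhere. This yields

$$D_t\ge\Delta-O(N\lambda)\ge c(t,[N]\setminus\{t\})-O(N\lambda).\tag{A.3}$$

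**Case 2: there are no such $t$ and $v$.** For each node put $R_v=\{j\notin E:v\in Z_j\}$. We first show that $|R_v|\le M+1$. This is automatic for $M=N-1$. Otherwise, if $R\subseteq R_v$ had $M+2$ members, then (3.1) and the assumption of this case would give

$$(M+2)(n-\Delta)-O(\lambda)\le K(x_R|x_E)\le K(b_v)+(M+2)(\theta+\Delta)+O(\lambda).$$

This contradicts $K(b_v)\le W_M$ when $C$ is sufficiently larger than $C_2$.

The *top* of $Z_j$ is its node nearest the root. Eliminate an index $t\notin E$ whose top $v$ is deepest. By connectedness and this choice,

$$\text{every }Z_j,\ j\notin E,\text{ that meets the subtree rooted at }v\text{ contains }v.\tag{A.4}$$

Put $S_t=R_v\setminus\{t\}$ and $J=[N]\setminus(E\cup R_v)$. Then $|S_t|\le M$. We claim that

$$D_t\ge c(t,J)-O(N\lambda).\tag{A.5}$$

This is immediate for empty $J$, so assume $J\ne\emptyset$. Let $V$ be the set of nodes outside the subtree rooted at $v$. By (A.4), $V$ contains all leaves indexed by $J$. Direct the edges within $V$ away from leaf $t$. This makes $V$ a tree whose source $w_0$ is the parent of $v$. Let $J_w$ be the set of indices in $J$ whose leaves can be reached from $w$, including $w$ itself. Abbreviate $g(z,S)=g_t(\langle z,x_E\rangle,S)$.

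No $w\in V$ knows $t$, since $Z_t$ has top $v$. Hence

$$\kappa(s_w)\ge\kappa(b_w)-O(\log n)\ge\Delta+C_1\lambda.$$

We may therefore apply (3.4) to $\langle s_w,x_E\rangle$ and $\langle b_w,x_E\rangle$:

$$\delta_w\ge g(b_w,J_w)-g(s_w,J_w)-O(\lambda).\tag{A.6}$$

If $w$ has $r\ge1$ successors $w_1,\dots,w_r$, then $J_w$ is the disjoint union of the $J_{w_i}$. Choose maximizing sets $T_i\subseteq J_{w_i}$ for $g(s_{w_i},J_{w_i})$. Each $s_{w_i}$ labels an edge at $w$, so

$$K(x_{T_1\cup\dots\cup T_r}|b_w,x_E)\le\sum_iK(x_{T_i}|s_{w_i},x_E)+O(r\lambda).$$

Consequently,

$$g(b_w,J_w)\ge\sum_i g(s_{w_i},J_{w_i})-O(r\lambda).$$

If $w$ is a leaf $j\in J$, then $g(b_w,J_w)\ge c_{tj}-O(1)$. At any other node without successors, $J_w$ is empty and $g(b_w,J_w)=0$. Summing (A.6) over $V$ now gives

$$\sum_{w\in V}\delta_w\ge c(t,J)-g(s_{w_0},J)-O(N\lambda).$$

Finally, $s_{w_0}=p_v$, and $v$ knows no index in $J$. Every nonempty $T\subseteq J$ thus satisfies

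$$K(x_T|p_v,x_E)\ge\theta-O(\log n)\ge\Delta\ge c(t,T).$$

So $g(s_{w_0},J)=0$. The nodes outside $V$ contribute at least $-O(N\lambda)$ to $D_t$, which proves (A.5).

**The resulting graph.** Define $H$ on $[N]$ by joining $t$ to $j\in S_t$ whenever both indices are eliminated in Case 2. Indices eliminated in Case 1 are isolated. We check that $H$ is $M$-chordal in the elimination order, adapting the standard argument for intersection graphs of subtrees [17].

Each vertex has at most $M$ later neighbours. Suppose $i,j$ are later neighbours of $t$, with $i$ eliminated before $j$. The sets $Z_i,Z_j$ intersect when $t$ is eliminated, and so they still intersect when $i$ is eliminated. By (A.4) at that later stage, $Z_j$ contains the top of $Z_i$. Hence $j\in S_i$, and $ij$ is an edge. Thus $H$ is $M$-chordal, and $c(H)\le\tau_M$.

Consider a pair that is not an edge of $H$. If either index is eliminated in Case 1, its weight is counted in (A.3). Otherwise it is counted in (A.5) when the earlier index is eliminated. Therefore

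$$\sum_tD_t\ge c([N])-\tau_M-O(N^2\lambda).$$

The terms $n-c(t,E)$ in (A.2) sum to $Nn-c([N])$. Summing (A.2) over all stages proves the lemma. □

*Proof (Theorem 1).* **Part 1.** We have $l(f_v)\ge K(q_v|p_v)\ge K(b_v)-K(p_v)-O(1)$. So the size is at least $\Phi(\emptyset)-O(N)$. Since $b_v$ determines $p_v$, we also have $\Phi([N])\ge-O(N)$. Apply Lemma 4.

**Part 2.** Take the first $M$-chordal graph of weight $\tau_M$ and the first ordering that witnesses this property. Both are computable from $M$ and $\beta$. Let $S_t$ be the set of later neighbours of $t$.

Create a node $v_t$ with parameter $x_{S_t}$, and attach leaf $t$ to it. The node of the last index is the root. Any other $v_t$ with $S_t=\emptyset$ is a child of the root. If $S_t\neq\emptyset$, the parent of $v_t$ is $v_j$, where $j$ is the earliest member of $S_t$. In that case $S_t\subseteq S_j\cup\{j\}$, because $S_t$ is a clique.

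The program at $v_t$ computes $x_t$ from $x_{S_t}$, and outputs $x_t$ followed by the parameters of its inner children. The output has length at most $n^3$. By (3.1), a program of length $n-c(t,S_t)+O(\lambda)$ suffices. Leaves copy their parameters. The total size is at most $Nn-\tau_M+O(N\lambda)$. Each node is described by at most $M+1$ blocks and $O(\log n)$ further bits.

**Part 3.** Take the least $M\le N-2$ with $W\le W_M$, or $M=N-1$ if there is none. The size bound of part 1 applies in either case. If $M\ge1$, then $W>W_{M-1}$, so

$$(M+1)n\le\frac{W+CN\lambda}{1-3\Delta/n}.$$

If $M=0$, use $W\ge K(x_1)-O(1)\ge n-O(\lambda)$. Part 2 now supplies the required hierarchy. □

*Proof (Theorem 2).* The choice of $A$ ensures (2.1), and Lemma 2 gives the power law.

An $M$-chordal graph has at most $\sum_{i=0}^{N-1}\min(M,i)=\sum_{d=1}^M(N-d)$ edges. This is exactly the number of pairs at distance at most $M$. Those pairs have the largest weights, and they form an $M$-chordal graph in the order $N,N-1,\dots,1$. Hence

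$$\tau_M=\sum_{d=1}^M(N-d)\lfloor Ad^{-\nu}\rfloor,\qquad \rho_M-N^2\le c([N])-\tau_M\le\rho_M.\tag{A.7}$$

Since $K(x)=Nn-c([N])+O(\lambda)$, the lower bound follows from Theorem 1. For this graph and order, the construction in part 2 is the sliding window.

For the perfect tree, identify nodes with dyadic intervals. A non-root node receives the blocks that are among the first $M$ or last $M$ of its interval. An inner node outputs the parameters of its two children. These involve at most $4M$ blocks and include those it received. If it receives $x_S$ and outputs the blocks of $R\supseteq S$, its program costs

$$n|R\setminus S|-c(R)+c(S)+O(\lambda)$$

bits. Each block is introduced once. Each pair at distance at most $M$ occurs in the output of its lowest common ancestor, so its weight is subtracted at the highest node whose output contains it. The size is at most $Nn-\tau_M+O(N\lambda)$. □

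*Proof (Theorem 3).* Take an incompressible string of length $Nn-c([N])$. Cut it into pieces $r_{ij}$ of length $c_{ij}$, one for each pair, and pieces $r_i$ of length $n-c(i,[N]\setminus\{i\})$. Let $\tilde x_i$ consist of $r_i$ and all pieces $r_{ij}$ involving $i$. This is similar in spirit to the random pair model of [18].

The distinct pieces in $\tilde x_S$ have total length $n|S|-c(S)$. Together with the remaining pieces, they determine the incompressible string. This gives both inequalities in (3.1).

Use the tree of dyadic intervals. The parameter of a node lists the $r_{ij}$ with exactly one index in its interval. An inner node outputs its children's parameters. Its program contains the missing pieces, namely the $r_{ij}$ with one index in each half. The program of leaf $i$ contains $r_i$. Every piece occurs in exactly one program, and the overhead is $O(\log n)$ per node. So the size is at most $K(\tilde x)+O(\lambda)$.

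A leaf is described by $n+O(\log n)$ bits. Every piece at an inner node belongs to a pair that straddles the left end, the middle, or the right end of its interval. At most $d$ pairs at distance $d$ straddle a given cut. These pieces therefore have total length at most $3A\sum_{d<N}d^{1-\nu}$. □

*Proof (Theorem 4).* By the counts in the proof of Lemma 2, every possible value of $x_S$ has probability within a factor $2^{2N}$ of $2^{-n|S|+c(S)}$. Its entropy is thus $n|S|-c(S)+O(N)$, which gives the stated mutual information.

For the lower bound, assume $D(P\|Q)$ is finite. By continuity we may assume that the rule probabilities are rational. Append the grammar to $\beta$. This changes neither $\mathcal X$ nor any constant. Typicality now refers to the enlarged $\beta$.

Let $x$ be typical, and let $\omega$ be a derivation of $x$ with probability $Q(\omega)>0$. Its tree has $2N-1$ nodes. Give the nonterminals binary names of equal length, at most $Nn+2$. Let $p_v$ be the name of the nonterminal at $v$, or $\epsilon$ at the root. Let $q_v$ be the concatenated names of its children, or its terminal block at a leaf.

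These are the labels of a hierarchy. The rule used at $v$ determines $b_v$ up to $O(1)$ bits. For large $C'$, the width is therefore at most $W_M$.

Coding each rule according to its probability, given its left side, shows that

$$\Phi(\emptyset)\le-\log Q(\omega)+O(N).$$

Describing the shape of the tree and then its labels from the root downwards shows that

$$K(\omega|x)\le\sum_vK(b_v|p_v,x)+O(\lambda)\le\Phi([N])+O(\lambda).$$

Lemma 4 now gives

$$-\log Q(\omega)-K(\omega|x)\ge Nn-\tau_M-O(N^2\lambda).$$

Average over $\omega$ with probabilities $Q(\omega)/Q(x)$. By the Kraft inequality, the mean of $K(\omega|x)$ is at least the entropy of this distribution. The mean of $-\log Q(\omega)$ is that same entropy minus $\log Q(x)$. Hence

$$-\log Q(x)\ge Nn-\tau_M-O(N^2\lambda).$$

Nontypical strings have $P$-probability at most $2^{-\lambda}$ and satisfy $-\log Q(x)\ge0$. They lower the averaged bound by at most $Nn2^{-\lambda}\le1$. Subtract $\log|\mathcal X|=Nn-c([N])+O(N)$ and use (A.7) to obtain the lower bound.

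For the upper bound, draw each block uniformly among those that satisfy the relations with the preceding $M$ blocks. Property 1 of Lemma 1 gives $-\log Q(x)\le Nn-\tau_M+N$ for all $x\in\mathcal X$. Since $\log|\mathcal X|\ge Nn-c([N])-N$, we obtain $D(P\|Q)\le\rho_M+2N$. To write the chain as a grammar, use one nonterminal for each position and context, and one for each terminal block. This takes at most $N2^{(M+1)n}+2^n$ rules. □
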